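# Worst-Case Equivalence of Conjugate Gradient Methods with and without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods with adaptively chosen coefficients are compared with methods whose coefficients are fixed in advance. The comparison concerns worst-case bounds that hold in Hilbert space, over a class of convex, strongly convex or nonconvex $LC^1$ functions with given moduli. The results are as follows. (1) Suppose that the coefficients depend continuously on the problem, as they do for the classical methods with exact line search on convex functions. Then the numbers produced on one particular problem can be reused on every problem of the class, with an arbitrarily small loss in the bound. (2) For an arbitrary rule the same is true in expectation, when the numbers are drawn at random from finitely many recorded runs. (3) Continuity cannot be dropped from (1). The first two results extend to other recursions in the span of the gradients. As an application, the exact worst-case gradient norm, relative to the initial function gap, is found for the best continuous rule of this more general kind on convex functions.

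**Keywords:** conjugate gradient methods, line search, worst-case complexity, fixed point theorems

**AMS subject classification:** 90C25, 90C30, 90C60

## 1. Introduction

A conjugate gradient method for minimizing $f$ generates

$$d_k=-g_k+\beta_kd_{k-1},\qquad d_0=0, \tag{1}$$

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $g_k=\nabla f(x_k)$. Traditionally $\alpha_k$ comes from a line search and $\beta_k$ from a formula. With $\Delta_k=g_k-g_{k-1}$, the Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel, Conjugate Descent and Dai–Yuan formulae are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad
\beta_k^{PR}=\frac{\langle g_k,\Delta_k\rangle}{\|g_{k-1}\|^2},\quad
\beta_k^{HS}=\frac{\langle g_k,\Delta_k\rangle}{\langle d_{k-1},\Delta_k\rangle},\quad
\beta_k^{CD}=\frac{\|g_k\|^2}{-\langle d_{k-1},g_{k-1}\rangle},\quad
\beta_k^{DY}=\frac{\|g_k\|^2}{\langle d_{k-1},\Delta_k\rangle}. \tag{3}$$

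Sun and Zhang [14] studied these methods on functions with a Lipschitz gradient ($LC^1$ functions), assuming strong convexity for three of them. They proved that global convergence survives if the line search is replaced by

$$\alpha_k=-\frac{\delta\langle g_k,d_k\rangle}{\langle d_k,Q_kd_k\rangle}, \tag{4}$$

with uniformly positive definite bounded $Q_k$ and small $\delta>0$. Labat and Idier [13] and Dai [2] treated other closed-form and constant steplengths. These results do not say how much is lost. A line search and a formula for $\beta_k$ both react to the function, so one expects a well-designed pair to guarantee more than any predetermined numbers can.

In a few cases nothing is lost. On quadratics with a given spectrum, the worst case of the linear conjugate gradient method is that of one fixed polynomial (Greenbaum [9]; see also [10]). On strongly convex functions, one exact steepest descent step has the same worst case as a fixed step (de Klerk, Glineur and Taylor [5]). The closest general result is due to Drori and Taylor [6], who turn a semidefinite certificate for a method with exact subspace searches into a fixed-step method with the same bound. Their procedure does not treat formulae such as (3), and its output need not have the form (1)–(2). Worst cases of the FR and PR methods have been studied individually by nonconvex programming [3]. A separate literature optimizes over fixed coefficients only [1,4,11,12].

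In this paper we show that, for worst-case bounds valid in Hilbert space over a fixed class of $LC^1$ functions, the expected advantage does not exist. Each statement below allows an arbitrarily small loss in the bound.

(1) For every *continuous* rule, there is one problem such that the coefficients recorded on it do as well on every problem of the class (theorem 6). This covers the methods (3) with exact line search on convex functions.

(2) *Every* rule, even one that knows $f$ completely, is matched in expectation by a random choice among finitely many of its own recorded runs. A rule that selects among $M$ continuous rules is matched by a random choice among $M$ fixed sequences (theorem 8).

No sign restriction is placed on $\alpha_k$ or $\beta_k$, and the form of the recursion is preserved. Section 3 shows that randomization cannot be avoided for discontinuous rules. It also shows that the method OGM-G of Kim and Fessler [12] is exactly optimal among continuous adaptive rules in the span of the gradients.

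The proofs rest on one observation. On a direct sum of problems, a method must use the same two scalars in every block. We choose the blocks so that each is a worst case for the scalars that the sum itself induces. Convexification by direct sums is familiar for linear iterations [10], and the passage to random sequences is a form of Yao's principle [16]. The self-consistent choice of blocks comes from the Fan–Glicksberg fixed point theorem [7,8].

## 2. The proof for equivalence

We start every method at $x_1=0$ and work with a fixed class of problems.

**Assumption 1.** Numbers $\mu>0$ and $\lambda\in[-\mu,\mu)$ are given. A *problem* is a triple $P=(X,f,z)$, where $X$ is a separable real Hilbert space, $z\in X$, and $f:X\to[0,\infty)$ is differentiable with

$$\|\nabla f(u)-\nabla f(v)\|\le\mu\|u-v\|,\qquad \langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\lambda\|u-v\|^2. \tag{5}$$

One of the following normalizations is imposed on the whole class:

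(a) $f(z)=0$ and $\|z\|\le1$;

(b) $f(0)\le1$ and $z=0$ (here $z$ plays no role);

(c) $\lambda>0$, $f(z)=0$ and $f(0)\le1$.

The values $\lambda=-\mu$, $\lambda=0$ and $\lambda>0$ give the general, convex and strongly convex cases. Since $f\ge0$ implies $\|g_1\|^2\le2\mu f(0)$, the quantities $f(0)$, $\|g_1\|$ and $\|z\|$ are bounded over the class.

A *schedule* is a real sequence $\theta$, and convergence of schedules is entrywise. We consider any recursion

$$x_{k+1}=x_k-\sum_{j=1}^kh_{kj}(\theta)g_j, \tag{7}$$

in which each $h_{kj}$ is a polynomial in finitely many entries of $\theta$. The method (1)–(2) is the case $\theta=(\beta_1,\alpha_1,\beta_2,\alpha_2,\dots)$ and $h_{kj}=\alpha_k\beta_{j+1}\cdots\beta_k$. Steepest descent is another case. The *general span recursion* is the case where the $h_{kj}$ are themselves the entries of $\theta$.

Let $R_k(P,\theta)$ be the list of the values $f(x_1),\dots,f(x_k)$ and of all inner products among $z,g_1,\dots,g_k$. It is a continuous function of finitely many entries of $\theta$. The *profile* of $P$ is the sequence of functions

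$$R(P)=\big(R_k(P,\cdot)\big)_{k\ge1}.$$

We regard it as a point of the metrizable locally convex space $E$ of such sequences, with locally uniform convergence for each $k$. Let $K\subset E$ be the set of all profiles.

An *error measure* $e$ is the minimum of finitely many expressions

$$\sum_{k=1}^{N+1}\big(\xi_kf(x_k)+\eta_k\|g_k\|^2+\zeta_k\|x_k-z\|^2\big)$$

with nonnegative constants $\xi_k,\eta_k,\zeta_k$. Examples are $f(x_{N+1})$, $\|x_{N+1}-z\|^2$ and $\min_{k\le N+1}\|g_k\|^2$. By (7), each expression is linear in $R(P)$. We may therefore write $e(P,\theta)=e(R(P),\theta)$, where $e(r,\theta)$ is nonnegative, jointly continuous, and concave in $r\in K$.

Replacing $f(x)$ by $t^2f(x/t)$ and $z$ by $tz$ multiplies the error of a fixed schedule by $t^2$. The normalizations thus lose no generality for fixed schedules.

A *rule* is any map $P\mapsto\theta(P)$. It may use any line search and any information about $f$. Its *bound* is $\sup_Pe(P,\theta(P))$.

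Let $P_i=(X_i,f_i,z_i)$ be finitely or countably many problems, with weights $w_i\ge 0$ of sum one. Terms of zero weight are omitted. The *direct sum* $\bigoplus w_iP_i$ is defined on the sequences $u=(u_i)$ of finite norm by

$$\langle u,v\rangle=\sum w_i\langle u_i,v_i\rangle,\qquad f(u)=\sum w_if_i(u_i),\qquad z=(z_i).$$

**Lemma 1.** The direct sum satisfies assumption 1, and $R(\bigoplus w_iP_i)=\sum w_iR(P_i)$.

*Proof.* Since $f_i(0)$ and $\|\nabla f_i(0)\|$ are uniformly bounded, $f$ is finite and $F(u)=(\nabla f_i(u_i))$ belongs to the space. Weighting and summing the inequalities

$$|f_i(u_i+s_i)-f_i(u_i)-\langle\nabla f_i(u_i),s_i\rangle|\le\tfrac{\mu}{2}\|s_i\|^2 \tag{8}$$

shows that $\nabla f=F$. Conditions (5) and the normalization also follow by summation. Under a common schedule, (7) acts on each component separately. Hence all values and inner products are the weighted sums of those of the components. □

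**Lemma 2.** The set $K$ is convex and compact.

*Proof.* Convexity follows from lemma 1. By induction on $k$, using (5) and (7), the vectors $x_k$ and $g_k$ are bounded and Lipschitz continuous on bounded sets of the relevant entries of $\theta$, with constants independent of $P$. The same is then true of $R_k(P,\cdot)$. By the Arzelà–Ascoli theorem, $K$ is relatively compact.

To prove closedness, let $P_n=(X_n,f_n,z_n)$ and $R(P_n)\to r$. Fix a free ultrafilter $\mathcal U$, and let $X$ be the ultraproduct of the $X_n$. This is the Hilbert space of bounded sequences $u=(u_n)$ with $\langle u,v\rangle=\lim_{\mathcal U}\langle u_n,v_n\rangle$, modulo the sequences of norm zero. Put

$$f(u)=\lim\nolimits_{\mathcal U}f_n(u_n),\qquad F(u)=(\nabla f_n(u_n)),\qquad z=(z_n).$$

These are well defined by the uniform bounds. Inequalities (5) and (8) and the normalization pass to the limit, and in particular $\nabla f=F$. The iterates for $f$ are the sequences of the iterates for the $f_n$, so the profile is $r$.

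Finally, restrict $f$ to the closed span of $z$ and of the gradients generated by all schedules. This subspace is separable, because each $g_k$ depends continuously on finitely many entries of $\theta$. The restriction changes neither the iterates nor the profile. □

The formulae (3) are singular when a gradient vanishes, so we require continuity only on problems that contain a fixed quadratic block. Let $P_0$ be the problem on $\ell^2$ with

$$f(x)=\tfrac12\langle x-c,A(x-c)\rangle .$$

Here $A$ is diagonal with distinct entries in $(\max\{\lambda,0\},\mu)$. The vector $c$ is small and has no zero coordinate, and $z=c$ except in case (b).

On $P_0$ we have $g_k=p_k(A)g_1$ for a polynomial $p_k$, which has degree exactly $k-1$ if $h_{jj}\ne0$ for all $j<k$. In that case $g_1,\dots,g_k$ are linearly independent. For $0<w<1$, put

$$P_w(Q)=wP_0\oplus(1-w)Q.$$

**Assumption 2.** The rule is *continuous*: for each $w\in(0,1)$, $R(Q_n)\to R(Q)$ implies $\theta(P_w(Q_n))\to\theta(P_w(Q))$.

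In particular, $\theta(P_w(Q))$ depends on $Q$ only through $R(Q)$. The next lemma verifies the assumption for the usual methods. By a *formula* at step $k$ we mean a function of $R_k$ and of the coefficients already chosen. It must be continuous at every argument that arises while $g_1,\dots,g_k$ are linearly independent.

**Lemma 3.** Consider (1)–(2). Suppose that, as long as $g_1,\dots,g_k$ are linearly independent, $\beta_k$ is given by a formula and $\alpha_k$ is nonzero. Suppose also that $\alpha_k$ is given either by a formula or, when $\lambda\ge0$, by

$$\langle\nabla f(x_k+\alpha_kd_k),d_k\rangle=\rho_k\langle g_k,d_k\rangle, \tag{9}$$

where $\rho_k$ is given by a formula. Then assumption 2 holds.

*Proof.* On any problem $P_w(Q)$, induction shows that every $\alpha_k$ is nonzero and that the gradients remain linearly independent, because their $P_0$-components do.

Let $R(Q_n)\to R(Q)$, and suppose that the coefficients of the first $k-1$ steps converge. By lemma 1 and locally uniform convergence, the lists $R_k$ converge. Hence so do $\beta_k$ and every other quantity given by a formula.

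It remains to treat (9). Let $\varphi_n(\alpha)$ and $\varphi(\alpha)$ be the difference of its two sides, with $\alpha$ in place of $\alpha_k$, on $P_w(Q_n)$ and $P_w(Q)$. These functions can be read from $R_{k+1}$, so $\varphi_n\to\varphi$ pointwise. Each increases with slope at least $w\langle d_k^0,Ad_k^0\rangle>0$, where $d_k^0\neq0$ is the $P_0$-component of the corresponding direction. Each therefore has a unique zero, and these zeros converge. □

**Remarks.** Exact line search is (9) with $\rho_k=0$. Then $\langle g_k,d_k\rangle=-\|g_k\|^2$, so lemma 3 applies to all five formulae (3) on convex functions.

For convex $f$ and a descent direction, a constant $\rho_k=\sigma\in(0,1)$ gives a step satisfying the strong Wolfe conditions with curvature constant $\sigma$ and any smaller decrease constant. A bound proved for all such Wolfe steps is therefore also a bound for this choice.

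The steplength (4) with $Q_k=I$ is covered whenever $\langle g_k,d_k\rangle\ne0$ and $\beta_k$ is defined. For $\delta<1/\mu$ this holds for the FR and CD methods without convexity, and for the DY method when $\lambda>0$ (see [14]).

**Lemma 4.** Let $\theta^1,\dots,\theta^M$ be continuous rules and let $e_1,e_2,\dots$ be error measures. Let $w_0\in(0,1)$ and $w_1,w_2,\ldots\ge0$ satisfy $\sum_{i\ge0}w_i=1$. Then there is a problem $P$ of the form $P_{w_0}(\bar Q)$ such that the schedules $\bar\theta^j=\theta^j(P)$ satisfy

$$w_i\sup_Q\min_je_i(Q,\bar\theta^j)\le\min_je_i(P,\bar\theta^j)\qquad\text{for all }i\ge1. \tag{10}$$

*Proof.* By lemma 2, $K^{\mathbb N}$ is a nonempty compact convex subset of the locally convex space $E^{\mathbb N}$. For $r=(r_i)\in K^{\mathbb N}$ put

$$s(r)=\frac1{1-w_0}\sum_{i\ge1}w_ir_i .$$

By lemma 1, $s(r)\in K$. The map $s$ is continuous because $K$ is bounded. Let $T^j(r)=\theta^j(P_{w_0}(Q))$, where $Q$ is any problem with profile $s(r)$. By assumption 2, $T^j$ is well defined and continuous. Hence

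$$\Phi_i(q,r)=\min_je_i(q,T^j(r))$$

is continuous on $K\times K^{\mathbb N}$, nonnegative, and concave in $q$. The correspondence

$$r\mapsto\prod_{i\ge1}\operatorname*{argmax}_{q\in K}\Phi_i(q,r)$$

therefore has nonempty convex values and a closed graph. The Fan–Glicksberg theorem [7,8] states that such a correspondence, from a nonempty compact convex subset of a Hausdorff locally convex space into itself, has a fixed point. Let $r$ be one.

Choose $\bar Q$ with profile $s(r)$ and put $P=P_{w_0}(\bar Q)$, so that $\bar\theta^j=T^j(r)$. For each $i$ we have $R(P)=w_ir_i+(1-w_i)r'$ for some $r'\in K$. By concavity and nonnegativity,

$$\Phi_i(R(P),r)\ge w_i\Phi_i(r_i,r)=w_i\max_{q\in K}\Phi_i(q,r),$$

which is (10). □

**Lemma 5.** Suppose that schedules $\theta^1,\dots,\theta^M$ satisfy $\min_je(Q,\theta^j)\le v$ for all $Q$. Then there are probabilities $p_j$ such that $\sum_jp_je(Q,\theta^j)\le v$ for all $Q$.

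*Proof.* Let $C$ be the set of $y\in\mathbb R^M$ for which some $q\in K$ satisfies $y_j\le e(q,\theta^j)$ for all $j$. By concavity, $C$ is convex. By hypothesis, it is disjoint from $(v,\infty)^M$. A vector $p\neq0$ separating the two sets can be taken nonnegative with sum one, and then $\sum p_jy_j\le v$ on $C$. □

We can now prove the first main result. Throughout its statement, $\bar\theta=\theta(P)$ is the schedule recorded on $P$, and it is applied unchanged to every problem $Q$.

**Theorem 6.** Suppose that assumptions 1 and 2 hold.

(i) For every error measure $e$ and every $\varepsilon>0$, there is a problem $P$ such that

$$\sup_Qe(Q,\bar\theta)\le(1+\varepsilon)\,e(P,\theta(P)). \tag{11}$$

Thus the bound of the fixed schedule $\bar\theta$ is at most $1+\varepsilon$ times the bound of the rule.

(ii) In cases (a) and (c), there is a problem $P$ such that

$$\limsup_{k\to\infty}\,\sup_Q\|x_k(Q,\bar\theta)-z_Q\|^{1/k}\le\limsup_{k\to\infty}\|x_k(P,\theta(P))-z_P\|^{1/k}.$$

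(iii) If the rule gives $\liminf_{k\to\infty}\|g_k\|=0$ on every problem, then there is a problem $P$ such that

$$\lim_{k\to\infty}\sup_Q\min_{j\le k}\|g_j(Q,\bar\theta)\|=0.$$

*Proof.* We use lemma 4 with $M=1$. For (i), take $e_1=e$, $w_1=1/(1+\varepsilon)$ and $w_0=1-w_1$.

For (ii), take $e_i=\|x_i-z\|^2$, $w_0=1/2$ and $w_i=1/((i+1)(i+2))$, and note that $w_i^{1/i}\to1$.

For (iii), let $u_k(R(Q))$ be the value of $\min_{j\le k}\|g_j\|^2$ when the rule is run on $P_{1/2}(Q)$. The functions $u_k$ are continuous on $K$ and decrease to zero. By Dini's theorem they converge uniformly. Choose $k_i$ with $u_{k_i}\le4^{-i}$ on $K$, and take

$$e_i=\min_{j\le k_i}\|g_j\|^2,\qquad w_0=\tfrac12,\qquad w_i=2^{-i-1}.$$

Then (10) gives $\sup_Qe_i(Q,\bar\theta)\le2^{1-i}$. The claim follows by monotonicity in $k$. □

**Corollary 7.** Consider a method covered by lemma 3 and an error measure involving only $x_1,\dots,x_{N+1}$. Then the problem $P$ in (11) can be taken in $\mathbb R^{N+2}$.

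*Proof.* Restrict $f$ to an $(N+2)$-dimensional subspace containing $z$ and the gradients $g_1,\dots,g_{N+1}$ of the recorded run. The restriction satisfies assumption 1. During the first $N$ steps the formulae receive the same arguments and (9) has the same unique solution. Hence the first $2N$ coefficients and the error are unchanged. □

Now we turn to discontinuous rules, such as backtracking or a global line search on a nonconvex function. A rule has $M$ *branches* if there are continuous rules $\theta^1,\dots,\theta^M$ such that $\theta(P)\in\{\theta^1(P),\dots,\theta^M(P)\}$ for every $P$. Define

$$V_M=\inf_{\bar\theta^1,\dots,\bar\theta^M,\ p}\ \sup_Q\sum_{j=1}^Mp_je(Q,\bar\theta^j),$$

where the infimum is over fixed schedules and probability vectors. In particular, $V_1$ is the best bound of a fixed schedule.

**Theorem 8.** Suppose that assumption 1 holds, and fix an error measure.

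(i) The infimum of the bounds of all rules with $M$ branches equals $V_M$.

(ii) Let any rule have a finite bound $v$, and let $\varepsilon>0$. Then there are finitely many problems $P_j$ and probabilities $p_j$ such that

$$\sum_jp_je(Q,\theta(P_j))\le v+\varepsilon\qquad\text{for all }Q.$$

(iii) The infimum of the bounds of all rules equals

$$\inf_MV_M=\max_P\inf_\theta e(P,\theta). \tag{12}$$

*Proof.* (i) A rule that selects the best of $M$ fixed schedules has $M$ branches, and its error is at most any average of their errors. So the infimum is at most $V_M$.

Conversely, a rule with $M$ branches and bound $v$ satisfies $\min_je(P,\theta^j(P))\le v$ for all $P$. Lemma 4 gives fixed schedules with $\min_je(Q,\bar\theta^j)\le(1+\varepsilon)v$ for all $Q$. By lemma 5, $V_M\le(1+\varepsilon)v$.

(ii) The open sets $\{q\in K:e(q,\theta(P))<v+\varepsilon\}$, indexed by $P$, cover $K$. Take a finite subcover and apply lemma 5.

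(iii) The infimum of the bounds is $v=\sup_P\inf_\theta e(P,\theta)$, since a rule may choose a near-minimizer for each $P$. The supremum is attained because $\inf_\theta e(\cdot,\theta)$ is upper semicontinuous on $K$. Part (i) gives $v\le V_M$ for all $M$, and part (ii) gives $\inf_MV_M\le v$. □

**Corollary 9.** Consider case (a) with $\lambda>0$. Suppose that some rule gives $\limsup_k\|x_k-z\|^{1/k}\le q<1$ on every problem, and let $q<q'<1$. Then there are $N$ and a random choice among finitely many fixed schedules such that

$$\mathbb E\|x_{N+1}-z\|^2\le(q')^{2N}\|x_1-z\|^2$$

on every problem. Restarting every $N$ steps with independent choices gives linear convergence in mean square with factor $q'$ per step, along the restart points.

*Proof.* Let $v_N$ be the value (12) for $e=\|x_{N+1}-z\|^2$, attained at $P_N$. On $\bigoplus_{N\ge1}P_N/(N(N+1))$, every schedule has $\|x_{N+1}-z\|^2\ge v_N/(N(N+1))$ for all $N$. Hence $\limsup v_N^{1/N}\le q^2$. Choose $N$ with $v_N<(q')^{2N}$ and apply (12). The stated form and the restarts follow by scaling and translation. □

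**Remarks.** Suppose that the entries of $\theta(P)$ on which $e$ depends stay in a bounded set. Then theorem 8(ii) needs the bound $v$ only on finite-dimensional problems, and the list of schedules can be built one at a time.

Indeed, suppose that $\theta^1,\dots,\theta^t$ all have error above $v+\varepsilon$ on some problem. Restrict that problem to the span of $z$ and the gradients of these $t$ runs. Run the rule on the restriction and append the resulting schedule. On the bounded set, $e(P,\cdot)$ has a Lipschitz constant $\Lambda$ independent of $P$. The new schedule is therefore at distance at least $\varepsilon/\Lambda$ from all earlier ones, so the process stops. Lemma 5 then supplies the probabilities.

## 3. The proof for two sharp bounds

We first show that the dependence on $M$ in theorem 8 is real.

**Theorem 10.** Consider (1)–(2) in case (b), with $\lambda=-\mu$ and $e=\|g_{N+1}\|^2$. Then

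$$\frac{\mu}{2M}\le V_M\le\frac{2\mu}{M}\qquad\text{for }1\le M\le N+1.$$

In particular, every continuous rule has a bound of at least $\mu/2$, whereas some discontinuous rule has the bound $2\mu/(N+1)$.

*Proof.* The functions

$$f_t(x)=\tfrac12\Big(1+\cos\big(\sqrt{2\mu}\,(x+t)\big)\Big),\qquad x\in\mathbb R,$$

belong to the class. For a fixed schedule, $x_{N+1}$ is a bounded continuous function of $t$, so $t+x_{N+1}$ takes every real value. For some $t$ we therefore have $g_{N+1}^2=\mu/2$. Among $M$ schedules one has probability at least $1/M$, which gives the lower bound.

For the upper bound, let $\theta^j$ take $j-1$ steepest descent steps with $\alpha_k=1/\mu$ and then use $\alpha_k=0$. Each such step reduces $f$ by at least $\|g_k\|^2/(2\mu)$, so

$$\sum_{j=1}^Me(Q,\theta^j)\le2\mu f(0)\le2\mu.$$

Choose $j$ uniformly. The last assertion follows from theorem 8(i) and from selecting the best $j\le N+1$. □

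Theorem 6 also converts any lower bound for fixed schedules into one for continuous adaptive rules. In proving such a bound, the hard function may be built from the whole schedule, including its future entries. A resisting oracle does not have this freedom.

We apply this to the reduction of the gradient norm. Define

$$t_0=0,\qquad t_j=\frac{1+\sqrt{1+4t_{j-1}^2}}2,\qquad T_N=\frac{1+\sqrt{1+8t_N^2}}2 .$$

Kim and Fessler [12] proved that on a convex $LC^1$ function with a minimizer, the fixed-step method OGM-G satisfies

$$\|g_{N+1}\|^2\le\frac{2\mu\,(f(x_1)-\min f)}{T_N^2}. \tag{13}$$

Optimality among fixed-step methods is studied by Grimmer, Jo and Park [11], using triangular factorizations. We claim no novelty for the fixed-step half of the next theorem, and include its proof for completeness. The new part is the extension to adaptive rules.

**Theorem 11.** Consider the general span recursion in case (b), with $\lambda=0$, $N\ge1$ and $e=\|g_{N+1}\|^2$. The smallest bound of a continuous rule is exactly $2\mu/T_N^2$. In particular, no method covered by lemma 3 has a smaller bound.

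*Proof.* By scaling, let $\mu=1$, and put $n=N+1$. For a fixed schedule let $W=\sup_Q\|g_n\|^2$. By theorem 6(i), the lower bound follows if $W\ge2/T_N^2$ for every schedule. By lemma 2, $W$ is continuous in the schedule, so we may assume that all $h_{kk}\ne0$.

We use the interpolation approach of [15]. Put

$$y_k=x_k-g_k,\qquad \phi_k=f(x_k)-\tfrac12\|g_k\|^2 .$$

By (7), $y_k=-\sum_jB_{kj}g_j$ for a unit lower triangular matrix $B$. Every problem satisfies the standard inequalities

$$\sigma_{ij}:=\phi_i-\phi_j-\langle g_j,y_i-y_j\rangle\ge0\quad(i\ne j),\qquad\phi_j\ge0. \tag{14}$$

Conversely, any vectors $g_j$ and numbers $\phi_j$ satisfying (14) are produced by the Moreau envelope of

$$u\mapsto\max\Big\{0,\ \max_j\big(\phi_j+\langle g_j,u-y_j\rangle\big)\Big\}.$$

This envelope is nonnegative and convex, has a 1-Lipschitz gradient, and attains its minimum. Hence (13) applies to the whole class, which proves the upper bound.

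The inequalities (14) are linear in $\phi$ and in the Gram matrix $G\succeq0$ of $g_1,\dots,g_n$. They hold strictly on $P_0$, where the gradients are linearly independent and

$$\sigma_{ij}=\tfrac12\langle x_i-x_j,(A-A^2)(x_i-x_j)\rangle,\qquad \phi_j=\tfrac12\langle x_j-c,(A-A^2)(x_j-c)\rangle .$$

In particular, $W>0$.

Put $f_1=\phi_1+\frac12G_{11}$. By homogeneity and lemma 2, on the cone defined by (14) we have $G_{nn}\le Wf_1$, and all $\sigma_{ij}$ and $\phi_j$ are bounded by a constant times $f_1$. Fix $0<\tau<1/W$. For small $\varepsilon>0$,

$$f_1-\tau G_{nn}-\varepsilon\Big(\sum\sigma_{ij}+\sum\phi_j\Big)\ge0$$

on this cone. Since Slater's condition holds, there are Lagrange multipliers. Adding $\varepsilon$ to each, we obtain $\pi_{ij}>0$ and $\nu_j>0$ with

$$\phi_1+\tfrac12G_{11}-\tau G_{nn}\ge\sum_{i\ne j}\pi_{ij}\sigma_{ij}+\sum_j\nu_j\phi_j\qquad\text{for all }\phi\in\mathbb R^n,\ G\succeq0. \tag{15}$$

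Define the matrix $\Pi$ by $\Pi_{ji}=-\pi_{ij}$ for $i\ne j$ and $\Pi_{jj}=\sum_{i\neq j}\pi_{ij}$. Comparing the coefficients of $\phi$ in (15) gives

$$\Pi\mathbf 1=0,\qquad(\Pi^{\mathrm T}\mathbf 1)_k=\nu_k\quad(k\ge2),\qquad\sum_k\nu_k=1. \tag{16}$$

Taking $G=\gamma\gamma^{\mathrm T}$ gives

$$\gamma^{\mathrm T}\Pi B\gamma+\tfrac12\gamma_1^2\ge\tau\gamma_n^2\qquad\text{for all }\gamma\in\mathbb R^n. \tag{17}$$

For $2\le l\le n$, let $Z$ be the inverse of the principal submatrix of $\Pi$ on the indices $l,\dots,n$. This submatrix has negative off-diagonal entries and, by (16), positive row and column sums. Hence $Z\ge0$, and each diagonal entry of $Z$ is the largest entry in its row and in its column.

Put $\Gamma_l=Z_{nn}$ and $\Gamma_{n+1}=0$. Block inversion gives

$$\Gamma_l-\Gamma_{l+1}=\frac{Z_{ln}Z_{nl}}{Z_{ll}}.$$

Apply (17) to the vector $\gamma$ with $\gamma_j=0$ for $j<l$ and $\gamma_j=Z_{lj}$ for $j\ge l$. The vector $B\gamma$ vanishes before index $l$, and $(B\gamma)_l=Z_{ll}$. Also $(\Pi^{\mathrm T}\gamma)_j$ equals $1$ for $j=l$ and $0$ for $j>l$. Thus (17) reads $\tau Z_{ln}^2\le Z_{ll}$, and so

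$$(\Gamma_l-\Gamma_{l+1})^2\le\frac1\tau\,\frac{Z_{nl}}{Z_{ll}}\,Z_{nl}\le\frac{\Gamma_l}{\tau}.$$

That is, $\tau\Gamma_l-\sqrt{\tau\Gamma_l}\le\tau\Gamma_{l+1}$. Backward induction from $\Gamma_{n+1}=0$ gives $\tau\Gamma_2\le t_N^2$.

Finally, take $\gamma_1=1$ and determine the other entries by $(\Pi^{\mathrm T}\gamma)_k=0$ for $k\ge2$. Since $\Pi\mathbf 1=0$, this implies $\Pi^{\mathrm T}\gamma=0$. Then (17) gives $\gamma_n\le1/t$, where $t=\sqrt{2\tau}$.

The vector $\mathbf 1-\gamma$ has first entry zero, and $(\Pi^{\mathrm T}(\mathbf 1-\gamma))_k=\nu_k$ for $k\ge2$. With $Z$ taken for $l=2$, we obtain

$$1-\frac1t\le1-\gamma_n=\sum_{j\ge2}Z_{jn}\nu_j\le\Gamma_2 .$$

Hence $t^2-t\le2\tau\Gamma_2\le2t_N^2$, which means $t\le T_N$. Letting $\tau\uparrow1/W$ gives $W\ge2/T_N^2$. □

## 4. Final remarks

For worst-case bounds in Hilbert space over the classes of assumption 1, no continuous choice of line search and of $\beta_k$ improves on the best fixed schedule. No choice whatever improves on the best random schedule. The search for the best continuous conjugate gradient method over $N$ steps, in this sense, is therefore a minimization over $2N-1$ real numbers. The same reduction applies to steplength rules for steepest descent, where it turns lower bounds for predetermined steplengths into lower bounds for all continuous rules.

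The results have limits. A recorded schedule need not be a descent method. It depends on $\lambda$, $\mu$ and the error measure, and it need not share the speed of the original method on easy or low-dimensional problems. The problem $P$ of theorem 6 comes from a fixed point theorem, and we give no efficient way to compute it.

We have not determined the order of $V_1$, or of the value (12), for the recursion (1)–(2) on convex functions. Nor do we know whether a discontinuous rule can beat the bound of theorem 11. By theorem 8, both are now questions about fixed or randomly chosen schedules.
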